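# UCB1 Is Already Fair: Per-Round Regret and Social Welfare Without Forced Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash regret and $p$-mean regret judge a bandit algorithm by the expected rewards of its individual users, so one badly served round can ruin the score. UCB is known to fail on an almost noiseless instance, and existing guarantees rely on purpose-built exploration phases.

We show that for Gaussian rewards no such phase is needed. With $k$ arms, the textbook anytime algorithm UCB1 has expected regret $\widetilde O(\sigma\sqrt{k/t})$ in *every single round* $t\ge k^2$, which is minimax optimal up to logarithms. When the means are non-negative, each such round also receives an $\Omega(1/(k\log^2t))$ fraction of the best mean. As a result, one run of UCB1 attains near-optimal Nash regret and the optimal $T^{-1/2}$ rate for every $p$-mean regret, up to logarithms, without knowing $p$ or the horizon $T$. The results extend to all sub-Gaussian rewards if the learner adds Gaussian noise to its observations.

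## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses among $k$ arms with unknown means $\mu_1,\dots,\mu_k$. In applications such as clinical trials, each round serves a different person. If $I_t$ is the arm pulled in round $t$, that person receives the ex-ante reward $m_t=\mathbb E[\mu_{I_t}]$. Average regret compares $\mu^*=\max_i\mu_i$ with the arithmetic mean of the $m_t$, and says almost nothing about any one of them.

Barman et al. (2023) replace the arithmetic mean by the geometric mean, which gives Nash regret. They show that UCB fails under this criterion on two Bernoulli arms with means $(2e)^{-T}$ and $1$, and they design a new index preceded by uniform exploration. Krishna et al. (2025) consider general power means and run UCB after an exploration phase, assuming that no mean is too small.

Sarkar, Pandey and Ray Chowdhury (2025) remove that assumption. Their Welfarist-UCB explores for a length of time that depends on the data, on $T$ and on $p$, and they conclude that UCB is "nearly" all one needs. Sarkar, Dutta and Ray Chowdhury (2026) obtain the minimax dependence on $k$ for $p<0$ with UCB-HARE, which has a more elaborate first phase.

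| Algorithm | Added to UCB | $p\ge0$ | $p=-q<0$ | Regret in round $t$ |
|---|---|---|---|---|
| NCB (rewards in $[0,1]$) | uniform phase, new index | $\sqrt{k/T}$ | – | – |
| Welfarist-UCB | adaptive uniform phase | $\sqrt{k/T}$ | $\sqrt{k^{q+1}/T}$ | – |
| UCB-HARE | harmonic phase with an anchor arm | $\sqrt{k/T}$ | $\sqrt{k^{\max(1,q)}/T}$ | – |
| UCB1 (this paper) | nothing, for Gaussian rewards | $\sqrt{k/T}$ | $\sqrt{k^{q+1}/T}$, tight | $\sqrt{k/t}$ |

*Table 1: Leading terms, omitting $\sigma$ and logarithmic factors.*

These results leave open whether the standard algorithm is really unfair on noisy problems. To decide this one must control the law of $I_t$ at one fixed round. The usual analysis only counts pulls. Moreover, concentration inequalities alone cannot suffice, since they also hold for the deterministic rewards on which UCB fails. We develop a round-by-round analysis and make the following contributions.

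1. We prove a last-iterate theorem for UCB1. An arm with gap $\Delta$ is pulled in round $t$ with probability $\widetilde O(\sigma^2/(\Delta^2t))$, apart from the probability that a confidence event fails. This yields the minimax rate in each round. To our knowledge, the earlier last-iterate results for UCB are all negative.

2. We prove a multiplicative guarantee for every user. It holds even when the means are too small for the arms to have been told apart.

3. (a) We deduce that UCB1 matches the leading terms of Welfarist-UCB, up to logarithms, for all $p$ and $T$ simultaneously.

   (b) We show that the factor $k^{(q+1)/2}$ is exact for UCB1. A special exploration phase can therefore improve the power of $k$ when $p<0$, but not the power of $T$.

   (c) We show that the anytime bonus matters. With $\log T$ in place of $\log t$, UCB fails for sufficiently negative $p$, even on Gaussian arms.

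Appendix A discusses further related work and the origins of our tools.

## 2 Preliminaries

There are $k\ge2$ arms, with gaps $\Delta_i=\mu^*-\mu_i$. A pull of arm $i$ returns $\mu_i$ plus an independent copy of that arm's noise. A centered variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{z\xi}\le e^{\sigma^2z^2/2}$ for all real $z$. Fix a constant $\tau_0>0$.

**Assumption 2.1.** The noise of each arm $i$ is $\sigma$-sub-Gaussian and has the law of $\tau_iZ+\zeta_i$. Here $\tau_i\ge\tau_0\sigma$, $Z$ is standard normal, and $\zeta_i$ is an independent, centered, $\tau_i$-sub-Gaussian variable, possibly zero.

**Remark 2.1.** Gaussian arms satisfy the assumption, and their variances may differ by constant factors. Given arbitrary $\sigma_0$-sub-Gaussian rewards, the learner can enforce it with $\sigma=\sqrt2\sigma_0$ by adding $\mathcal N(0,\sigma_0^2)$ noise to each recorded reward. This leaves the arm means unchanged. Some randomness is necessary: with deterministic rewards $(\mu,0)$ and generic $\mu>0$, UCB1 pulls the zero arm in infinitely many predetermined rounds.

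For non-negative means, the Nash regret and the $p$-mean regret are
$$\mathrm{NR}_T=\mu^*-\Big(\prod_{t=1}^Tm_t\Big)^{1/T},\qquad \mathrm R^p_T=\mu^*-\Big(\frac1T\sum_{t=1}^Tm_t^p\Big)^{1/p}.$$
We set $\mathrm R^0_T=\mathrm{NR}_T$. By the power mean inequality, $\mathrm R^p_T$ is non-increasing in $p$.

Assumption 2.1 is in force throughout. Positive constants $c,C$ may change from line to line. They depend only on $\tau_0$ and on the parameters $\alpha,b$ below, and a subscript $q$ marks further dependence on $q$. We do not optimize constants or powers of logarithms.

## 3 Algorithm and Results

> **Algorithm 1: UCB1** (Auer et al., 2002), with a constant $\alpha\ge8$.
>
> In rounds $1,\dots,k$, pull each arm once, in uniformly random order.
>
> In round $t>k$, pull the arm that maximizes $\widehat\mu_i+\sigma\sqrt{\alpha\log t/n_i}$, where $n_i$ is its number of pulls so far and $\widehat\mu_i$ is its empirical mean.

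The original bonus $\sqrt{2\log t/n_i}$ corresponds to $\alpha=8$ and $\sigma=1/2$.

**Theorem 3.1 (Regret in every round).** *Fix $b\in(0,2]$ with $b<\alpha/8$. For arbitrary real means and every $t>k$, writing $L=\log t$,*
$$\mu^*-m_t\le C\sigma\Big(L^{7/2}\sqrt{k/t}+\sqrt L\,k\,t^{-b}\Big).$$
*Moreover, if $t\ge CkL$ and $\Delta_j\ge C\sigma\sqrt{kL/t}$, then*
$$\Pr(I_t=j)\le\frac{C\sigma^2L^7}{\Delta_j^2\,t}+Ck\,t^{-b}.$$

**Remark 3.1 (Optimality).** If $\alpha>8$, taking $b=1$ gives $\mu^*-m_t=\widetilde O(\sigma\sqrt{k/t})$ for all $t>k$. If $\alpha=8$, taking $b=3/4$ gives the same for $t\ge k^2$. Every algorithm has $\mu^*-m_t=\Omega(\sigma\sqrt{k/t})$ on some Gaussian instance, by the minimax lower bound for simple regret (Lattimore and Szepesvári, 2020, Chapter 33). So, in the worst case, UCB1 serves each user almost as well as an algorithm designed for that user alone. The rate $1/(\Delta_j^2t)$ is also optimal up to logarithms, because its sum over $t$ matches the bound of Lai and Robbins (1985).

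**Theorem 3.2 (A guaranteed share for every user).** *If all means are non-negative, then*
$$m_t\ge\frac{c\,\mu^*}{k\log^2t}\quad\text{for }t\ge k^2,\qquad m_t\ge\mu^*k^{-C}\quad\text{for }t<k^2.$$

**Theorem 3.3 (Nash and $p$-mean regret).** *Let all means be non-negative, let $T\ge3$, and put $\ell=\log(k\log T)$. For every $p\ge0$ and $q>0$,*
$$\mathrm R^p_T\le\mathrm{NR}_T\le C\sigma\sqrt{\frac{k\,\ell\log T}T}+\frac{C\mu^*k\,\ell}T,$$
$$\mathrm R^{-q}_T\le C_q\left(\frac{\sigma k^{(q+1)/2}(\log T)^{q+1/2}}{\sqrt T}+\frac{\mu^*k^2(k\log T)^{Cq}}T\right).$$

A term of order $\mu^*/T$ is unavoidable when $\mu^*$ is unbounded, because the first user loses at least $\mu^*/2$ on some instance.

**Proposition 3.1 (Limits).** *Consider Gaussian arms with unit variance, and fix $q>0$.*

*(a) If $k\ge C$ and $T\ge k^{q+3}$, then UCB1 has $\mathrm R_T^{-q}\ge c_qk^{(q+1)/2}/\sqrt T$ on some instance.*

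*(b) Replace $\log t$ by $\log T$ in Algorithm 1, and let $q>800/\alpha$. On two arms with means $\sqrt{\alpha\log T}/7$ and $0$, the regret is $\mathrm R^{-q}_T=(1-o(1))\mu^*$ as $T\to\infty$.*

**Remark 3.2 (Comparison with Welfarist-UCB and UCB-HARE).** Part (b) shows that simply deleting the first phase of Welfarist-UCB would not give Theorem 3.3. Part (a) shows that UCB1 does not attain the minimax power of $k$ for $p<0$, which UCB-HARE does.

## 4 Proof Techniques

The proofs track the largest index, which we call the *level*. An observer who sees only the pulled arms and the levels learns every reward except the latest one of each arm. These hidden rewards turn each change of arm into a lottery, in which arms have weights roughly proportional to their pull counts. We decompose round $t$ according to the last such lottery.

Scale so that $\sigma=1$ and fix the round $t$. Put
$$L=\log t,\qquad\epsilon=\sqrt{kL/t},\qquad a_r=\sqrt{\alpha\log r}.$$
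Unless stated otherwise, $t\ge kL$ and $t$ exceeds a sufficiently large constant. Ties have probability zero and are ignored.

Draw the noises $\xi_{i,1},\xi_{i,2},\dots$ of each arm in advance. They have density $f_i$, distribution function $F_i$ and partial sums $S_i(n)$. Let $N_i(r)$ count the pulls of arm $i$ before round $r$, and let $\xi^{(r)}$ be the noise observed in round $r$. For $r>k$, the indices and the level are
$$U_i(n,r)=\mu_i+\frac{S_i(n)}n+\frac{a_r}{\sqrt n},\qquad V_r=\max_iU_i(N_i(r),r).$$

Given a real number $\lambda$, write $\delta_i=\lambda-\mu_i$. For a fixed round $r$, the *height* $n(U_i(n,r)-\lambda)$ is a random walk in $n$. Its increments are $\xi_{i,n+1}-d$, with *drift* $d=\delta_i-a_r(\sqrt{n+1}-\sqrt n)$. In particular, for $r\ge s$,
$$(n+v)\big(U_i(n+v,r)-\lambda\big)\ge n\big(U_i(n,s)-\lambda\big)+\sum_{l=1}^v\xi_{i,n+l}-v\delta_i.\tag{1}$$

We say that an arm *climbs at slope $x$ for $u$ steps* if, for every $1\le v\le u$, its next $v$ unused noises sum to more than $xv$. For $x\ge0$ and $0\le u\le t$, Lemma C.2(a) shows that this has probability at least
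$$c\,e^{-Cx^2u}\big/\sqrt{(u+1)L}.\tag{2}$$

Let $\mathcal G_r$ be generated by the pairs $(I_v,V_v)$ for $k<v\le r$. With $n=N_i(r)$, define
$$\theta_i(\lambda,r)=n(\lambda-\mu_i)-S_i(n-1)-a_r\sqrt n,$$
$$\bar\theta_i(r)=\min\{\theta_i(V_v,v):k<v\le r,\ N_i(v)=n\}.$$
Thus $\theta_i(\lambda,r)$ is the value of the latest noise that would make the index equal $\lambda$, and $\xi_{i,n}\le\bar\theta_i(r)$. The function $\theta_i(\cdot,r)$ is $\mathcal G_{r-1}$-measurable, because for $n\ge2$ the level at the arm's last pull reveals $S_i(n-1)$.

Choose $\gamma\in(0,1/2)$ with $\alpha\gamma^2/2>b$, and let $C_0=4+\sqrt\alpha$. The good event $\mathcal E_s\in\mathcal G_s$ requires the following for all arms $i$ and all $k<r\le s$:

- **(E1)** $V_r\ge\mu_i+(a_r-\gamma a_t)/\sqrt{N_i(r)}$;
- **(E2)** $V_r\le\mu_{I_r}+C_0\sqrt{L/N_{I_r}(r)}$;
- **(E3)** $F_i(\bar\theta_i(r))\ge t^{-5}$.

We work in a window of rounds $[\kappa t,t]$. The constant $\kappa\in(0,1/2]$ is chosen in each application, and other constants may depend on it. The next four lemmas are proved in Appendix B.

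**Lemma 4.1 (Good event).** *We have $\Pr(\mathcal E_t^c)\le Ckt^{-b}$. Let $\kappa t\le s\le t$.*

*(a) On $\mathcal E_s$, every $\lambda\ge V_s$ satisfies $\delta_i\ge a_t/(2\sqrt{N_i(s)})$ for all $i$. In particular $V_s>\mu^*$. For $n\ge N_i(s)$ and $r\le t$, the drift lies in $[c_0\delta_i,\delta_i]$, where $c_0\in(0,1)$ is a constant.*

*(b) On $\mathcal E_{s-1}$, every round $r\in[\kappa t,t]$ has $\sqrt{L/N_i(r)}\le C(\Delta_i+\epsilon)$. In this window, the index of an idle arm $i$ rises by at most $\frac C{tL}\min(\Delta_i+\epsilon,\sqrt L)$ per round.*

Call arm $i$ *eligible at $\lambda$ in round $r$* if the rounds it has lost since its last pull do not rule out the index $\lambda$. That is, $\lambda<V_v+(a_r-a_v)/\sqrt{N_i(r)}$ for every round $v\in(k,r)$ after that pull. Its weight in round $r$ is
$$\pi_i(\lambda)=N_i(r)\,\frac{f_i(\theta_i(\lambda,r))}{F_i(\theta_i(\lambda,r))}\,\mathbf 1\{i\text{ is eligible at }\lambda\}.$$

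**Lemma 4.2 (Hidden rewards).** *Let $k<r\le t$.*

*(a) Given $\mathcal G_r$, the noises $\xi_{i,N_i(r)}$ for $i\ne I_r$ are independent, with laws $F_i$ conditioned on $(-\infty,\bar\theta_i(r)]$. The unused noises are independent of these and keep their original joint law.*

*(b) $\Pr(I_r=i,\,V_r\in d\lambda\mid\mathcal G_{r-1})=\pi_i(\lambda)\Pr(V_r\le\lambda\mid\mathcal G_{r-1})\,d\lambda$.*

*(c) On $\mathcal E_r$, we have $\pi_{I_r}(V_r)\le C\sqrt L\,N_{I_r}(r)$.*

*(d) On $\mathcal E_{r-1}$, suppose that $N_i(r)\ge L$ and that arm $i$ was last pulled in round $r'$. If it is eligible at some $\lambda\le V_{r'}+a_{r'+1}-a_{r'}$, then $\pi_i(\lambda)\ge cN_i(r)$.*

Because $\log r$ grows, idle arms can interrupt the arm being played. The next lemma limits the number of pulls that this causes.

**Lemma 4.3 (Interruptions).** *Let $\kappa t\le s<s+u\le t$. Condition on $\mathcal G_s$, assume $\mathcal E_s$, and fix $\lambda\ge V_s$ and numbers $\omega_i\in[0,1]$. Outside an event of conditional probability $t^{-6}$, if $V_r>\lambda$ for all $s<r<s+u$, then*
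$$\sum_{r=s}^{s+u-1}\omega_{I_r}\Big(\xi^{(r)}-c_0\min(\delta_{I_r},1)\Big)\ge-CL-\frac{Cu}t\sum_i\omega_i\sqrt{N_i(s)}.$$

Let $\mathcal B(s,x)$ be the event that $V_r>V_s$ for $s<r\le t$ and $V_s-\mu_{I_r}\ge x$ for $s\le r\le t$.

**Lemma 4.4 (Bad arms hold the level only briefly).** *Let $\kappa t\le s\le t$, $u=t-s$ and $L^{1/4}\sqrt{k/t}\le x\le1$. Condition on $\mathcal G_s$ and assume $\mathcal E_s$. Outside an event of conditional probability $t^{-5}$, the event $\mathcal B(s,x)$ implies*
$$\sum_{r=s}^{s+v-1}\xi^{(r)}\ge cxv-CL\quad\text{for all }v\le u.\tag{3}$$
*Moreover, $\Pr(\mathcal B(s,x)\mid\mathcal G_s)\le CL/\sqrt{u+1}$. For a suitable constant $C_1$, this probability is at most $2t^{-5}$ when $u\ge C_1L/x^2$.*

### 4.1 Proof of Theorem 3.1

Take $\kappa=1/2$, $t_0=\lceil t/2\rceil$ and a large constant $K$. Assume $t\ge K^2kL$ and $\Delta_j\ge K\epsilon$. We first prove
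$$\Pr(I_t=j,\ \mathcal E_t)\le\frac{CL^7}{\Delta_j^2t}.\tag{4}$$
By (E2) and $V_t>\mu^*$, we may assume $\Delta_j\le C_0\sqrt L$. Set
$$x=\min(\Delta_j,1),\qquad\rho=x/t,\qquad u_1=C_1L/x^2.$$
Then $x\ge K\epsilon$ and $u_1\le t/4$. Define
$$\Lambda_s=\min_{t_0\le r<s}\big(V_r+\rho(s-r)\big),\qquad M_s=\min_{t_0\le r<s}V_r,$$
where an empty minimum is $+\infty$.

**Step 1: Reduction to the descent of the level.** Let $s\in[t_0,t]$ be the last round with $V_s<\Lambda_s$. Then $V_r\ge V_s+\rho(r-s)$ for all $r\in(s,t]$.

On $\mathcal E_t$, Lemma 4.1(b) shows that an idle arm with $\Delta_i\le\Delta_j$ rises by less than $\rho$ per round. No such arm other than $I_s$ can therefore be pulled in $(s,t]$. Since $V_s>\mu^*$, the event $I_t=j$ forces both $I_s=j$ and $\mathcal B(s,x)$.

If $I_s=j$ and $\mathcal E_s$ holds, then (E2) and Lemma 4.2(c) give $\pi_j(V_s)\le CL^{3/2}/\Delta_j^2$. For each fixed $s>t_0$, integrating Lemma 4.2(b) over $\lambda<\Lambda_s$ yields
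$$\Pr(I_s=j,\,V_s<\Lambda_s,\,\mathcal E_s)\le\frac{CL^{3/2}}{\Delta_j^2}\,\mathbb E\big[(\Lambda_s-V_s)^+;\mathcal E_{s-1}\big].$$
Summing over $s$ and applying Lemma 4.4,
$$\Pr(I_t=j,\mathcal E_t)\le2t^{-4}+\frac{CL^{5/2}}{\Delta_j^2}\sum_{t-u_1\le s\le t}\frac{\mathbb E[(\Lambda_s-V_s)^+;\mathcal E_{s-1}]}{\sqrt{t-s+1}}.\tag{5}$$
We split the interval $[V_s,\Lambda_s)$ into its parts below and above $M_s$.

**Step 2: The part below $M_s$.** Let $A_s=\{V_s<M_s,\ V_s-\mu_{I_s}\le x\}$, where $s\ge3t/4$. The arms pulled in $[t_0,s)$ have total count at least $t/5$. Those among them with count at least $t/(10k)$, which exceeds $L$, have total count at least $t/10$.

Each of these arms is eligible at every $\lambda<M_s$. On $\mathcal E_{s-1}$, Lemma 4.2(d) shows that their weights sum to at least $ct$. Applying (E2) at their last pulls also gives $\lambda-\mu_i\le C\epsilon\le x$. Hence Lemma 4.2(b) gives
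$$\mathbb E\big[(M_s-V_s)^+;\mathcal E_{s-1}\big]\le\frac Ct\Pr(A_s).\tag{6}$$

Consider an interval $J$ of $w\le1/x^2$ rounds. If $A_s$ occurs and arm $I_s$ climbs at slope $x$ for $w$ steps, then (1) gives $V_r>V_s$ for $s<r\le s+w$. These joint events are therefore disjoint for $s\in J$, and (2) gives $\sum_{s\in J}\Pr(A_s)\le C\sqrt{wL}$.

By subdivision, any interval of $w\le u_1+1$ rounds has sum at most $C\sqrt L(\sqrt w+wx)\le CL\sqrt w$. Grouping $t-s+1$ dyadically, we get
$$\sum_{t-u_1\le s\le t}\frac{\Pr(A_s)}{\sqrt{t-s+1}}\le CL^2.\tag{7}$$

**Step 3: The part above $M_s$.** We claim that
$$\int\Pr\big(\max(M_s,V_s)\le\lambda<\Lambda_s,\ \mathcal E_{s-1}\big)\,d\lambda\le C\rho L^4.\tag{8}$$
On the event in (8), let $r\in[t_0,s)$ be the last round with $V_r\le\lambda$. If $r=s-1$, then $\lambda\in[V_{s-1},V_{s-1}+\rho)$, which contributes at most $\rho$.

Otherwise $w<s-r\le2w$ for some $w\in\{1,2,4,\dots\}$. Let $z_w$ be the smallest level in the rounds $[\max(t_0,s-2w),\,s-w)$. By the definition of $\Lambda_s$,
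$$z_w\le\lambda<z_w+2\rho w.$$
This interval is known before round $s-w$. The scales $w\le L^3$ together contribute at most $4\rho L^3$.

For $w>L^3$, put $y=L^{3/4}/\sqrt w\le1$. Call arm $i$ *far* if $\delta_i>y$, and *near* otherwise. There are two cases.

*Case I: far arms receive at most $w/2$ pulls in $[s-w,s)$.* Condition on the full history before round $s-w$, and define
$$\nu_i=\min\{v\ge0:\ U_i(N_i(s-w)+v,\,s)\le\lambda\}.$$
These passage times are conditionally independent.

On our event, arm $i$ is pulled exactly $\nu_i$ times in $[s-w,s)$. Indeed, each pull occurs at an index above $\lambda$, and moving the clock forward to $s$ only raises that index, so there are at most $\nu_i$ pulls. In round $s$ all indices are at most $\lambda$, so there are at least $\nu_i$. The order in which the arms interrupted one another thus plays no role.

It follows that $\sum_i\nu_i=w$ and that near arms account for at least half of this sum. On $\mathcal E_{s-w-1}$, their drifts lie in $[0,y]$, by Lemma 4.1(a) at the round attaining $z_w$. Lemma C.3 bounds the conditional probability by $CL^3/w$. Integrating over $\lambda\in[z_w,z_w+2\rho w)$ gives $C\rho L^3$.

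*Case II: far arms receive more than $w/2$ pulls.* Fix $r$, condition on $\mathcal G_r$, and fix $\lambda\in[V_r,V_r+2\rho w)$. Apply Lemma 4.3 from round $r$, with $\omega_i=y/\min(\delta_i,1)$ for far arms and $\omega_i=0$ for near arms. By Lemma 4.1(a),
$$\sum_i\omega_i\sqrt{N_i(r)}\le y\sum_i\sqrt{N_i(r)}\,(1+1/\delta_i)\le y\big(\sqrt{kt}+2t/a_t\big)\le\frac{Cyt}{\sqrt L}.$$
By Azuma's inequality, the weighted noise sum is at most $C\sqrt{wL}$ except with probability $t^{-6}$. Outside probability $2t^{-6}$, the number of far pulls is therefore at most
$$C\big(\sqrt{wL}/y+w/\sqrt L\big)\le Cw/L^{1/4}<w/2.$$
After integrating over $\lambda$ and summing over $r$, this case contributes at most $4\rho w^2t^{-6}\le\rho$.

There are $O(L)$ scales $w$, so (8) follows.

**Step 4: Conclusion.** Substituting (6), (7) and (8) into (5) gives
$$\Pr(I_t=j,\mathcal E_t)\le2t^{-4}+\frac{CL^{5/2}}{\Delta_j^2}\Big(\frac{L^2}t+\rho L^4\sqrt{u_1+1}\Big).$$
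Since $\rho\sqrt{u_1+1}\le C\sqrt L/t$, this proves (4). Adding $\Pr(\mathcal E_t^c)$ gives the second claim of the theorem, which is trivial for bounded $t$.

Next, split the arms at the gap $KL^{7/2}\sqrt{k/t}$ and apply (4) to those with larger gaps. This gives $\mathbb E[\Delta_{I_t};\mathcal E_t]\le CL^{7/2}\sqrt{k/t}$.

For every $t>k$ we also have $\Delta_{I_t}\le a_t+2\max_{i\le k,\,n\le t}|\xi_{i,n}|$. Hence $\mathbb E[\Delta_{I_t};A]\le C\sqrt L\,(\Pr(A)+t^{-2})$ for any event $A$. Taking $A=\mathcal E_t^c$ proves the first claim in the range considered. Taking $A$ to be the whole space covers both $k<t<K^2kL$ and bounded $t$. ∎

### 4.2 Proof of Theorem 3.2

Let $G=\{i:\mu_i\ge\mu^*/2\}$, so that $m_t\ge\frac{\mu^*}2\Pr(I_t\in G)$. For $t\le k$, the random initial order gives $m_t\ge\mu^*/k$. The following crude bound, proved in Appendix B, handles $k<t<k^2$ and bounded $t$.

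**Lemma 4.5.** *If all means are non-negative, then $\Pr(I_t\in G)\ge t^{-C}$ for every $t>k$.*

Now let $t\ge k^2$ be large and take $b=3/4$, so that $\Pr(\mathcal E_t^c)\le1/4$. If $\mu^*\ge1/L$, then (4) gives $\Pr(I_t\notin G,\mathcal E_t)\le CkL^9/t\le1/4$, and we are done. Assume from now on that $\mu^*<1/L$.

**Step 1: Some arm of $G$ was pulled recently.** Suppose that $\mathcal E_t$ holds and no arm of $G$ is pulled in $[t/2,t]$. Then some $j\notin G$ is pulled in a round $r\ge t/2$ with $N_j(r)\ge t/(3k)$. As $V_r>\mu^*>2\mu_j$, condition (E2) gives $V_r\le C\epsilon$.

By Lemma 4.1(a), $\mu^*\le C\epsilon$ and an optimal arm has count at least $ct/k\ge c\sqrt t$. Its last pull occurred in a round $r'\ge c\sqrt t$ with $r'>k$, and (E2) gives $V_{r'}\le C\epsilon$.

On the other hand, $a_{r'}\ge0.6a_t$, and some arm had count at most $r'/k$ in round $r'$. So (E1) gives $V_{r'}\ge0.1a_t\sqrt{k/r'}$. Comparing the two bounds yields $r'\ge\kappa t$ for a constant $\kappa\in(0,1/2]$ that depends only on $\alpha$. Fix this $\kappa$. On $\mathcal E_t$, some arm of $G$ is pulled in $[\kappa t,t]$.

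**Step 2: Contested rounds.** Put $x=\mu^*+\epsilon\le2/L$. For $s\ge\kappa t$, Lemma 4.1 and (E2) show that on $\mathcal E_s$,
$$N_i(s)\ge cL/x^2\ge L,\qquad x/2\le V_s\le Cx,\qquad V_s-\mu_j\ge x/4\quad(j\notin G).\tag{9}$$
Here the lower bound on $V_s$ uses $V_s>\mu^*$ and the existence of an arm with count at most $t/k$. The count bound already holds on $\mathcal E_{s-1}$, and on that event idle indices rise by less than $x/t$ per round.

For a round $s$, let $g$ be the arm of $G$ pulled most recently before $s$, say in round $r'$. If $r'<\kappa t$, let $O_s$ be empty. Otherwise let $O_s$ be the set of $\lambda\le V_{r'}+a_{r'+1}-a_{r'}$ at which both $g$ and some arm outside $G$ are eligible in round $s$. This set is $\mathcal G_{s-1}$-measurable. Define
$$D_s=\{V_s\in O_s,\ I_s\notin G\}\cap\mathcal E_s,\qquad Q_s=\{V_s\in O_s,\ I_s\in G\}\cap\mathcal E_{s-1}.$$
By (9), (E2) and Lemma 4.2(c), the pulled arm on $D_s$ has weight at most $CL^{3/2}/x^2$. By Lemma 4.2(d), on $\mathcal E_{s-1}$ we have $\pi_g\ge cL/x^2$ throughout $O_s$. Integrating Lemma 4.2(b) over $O_s$ gives
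$$\Pr(D_s)\le Ck\sqrt L\,\Pr(Q_s).\tag{10}$$

**Step 3: A bad pull traces back to a recent contest.** Suppose that $I_t\notin G$ and $\mathcal E_t$ holds. Let $r'$ be the last round up to $t$ in which an arm of $G$ was pulled, and let $s$ minimize the level over $(r',t]$. Then $V_s\le V_{r'+1}\le V_{r'}+a_{r'+1}-a_{r'}$, and both $I_{r'}$ and $I_s$ are eligible at $V_s$. So $D_s$ and $\mathcal B(s,x/4)$ occur.

Let $u_0=K/x^2$ for a large constant $K$. If $u=t-s>u_0$, then (3) and $L\le2/x$ give $\sum_{r=s}^{t-1}\xi^{(r)}\ge cxu$, outside total probability $t^{-4}$. By the maximal form of Azuma's inequality, this happens for some $u\in(w,2w]$ with probability at most $2e^{-cx^2w}$. The sum over $w=u_0,2u_0,\dots$ is at most $1/8$ for large $K$. Lemma 4.4 now gives
$$\Pr(I_t\notin G)\le\frac12+\sum_s\Pr(D_s)\frac{CL}{\sqrt{t-s+1}},\tag{11}$$
where the sum runs over $\max(\kappa t,t-u_0)\le s\le t$.

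**Step 4: A good arm can keep the lead.** On $Q_s$ we have $V_s-\mu_{I_s}\le C'x$ for a constant $C'$. Suppose that arm $I_s$ then climbs at slope $(C'+1)x$ for $t-s$ steps. By (1), its index in round $s+v$ exceeds $V_s+xv/t$, and hence exceeds every idle index. It is therefore pulled through round $t$.

In those later rounds no arm outside $G$ is eligible at the current level. So these joint events are disjoint for different $s$. Since $x^2(t-s)\le K$, the bound (2) gives
$$\Pr(I_t\in G)\ge\sum_s\Pr(Q_s)\frac c{\sqrt{(t-s+1)L}}.$$
Together with (10) and (11), this yields $\Pr(I_t\notin G)\le\frac12+CkL^2\Pr(I_t\in G)$. Thus $\Pr(I_t\in G)\ge c/(kL^2)$. ∎

### 4.3 Proof of Theorem 3.3

Assume $\mu^*>0$. The standard analysis of UCB1 (Auer et al., 2002, Theorem 1), which uses only sub-Gaussian tails, bounds the expected number of pulls of a suboptimal arm $j$ by $C(1+\log T/\Delta_j^2)$. Hence
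$$\sum_{t\le T}(\mu^*-m_t)\le C\big(\sqrt{kT\log T}+k\mu^*\big).$$
Call round $t$ *poor* if $m_t<\mu^*/4$. A poor round has $\Pr(I_t\notin G)>1/2$, so there are at most $Ck(1+\log T/(\mu^*)^2)$ poor rounds.

The inequalities $1-e^{-z}\le z$ and $1-(1+z)^{-1/q}\le z/q$ give
$$\mathrm{NR}_T\le\frac{\mu^*}T\sum_t\log\frac{\mu^*}{m_t},\qquad\mathrm R^{-q}_T\le\frac{\mu^*}{qT}\sum_t\Big(\Big(\frac{\mu^*}{m_t}\Big)^q-1\Big).$$
In a round that is not poor, the summands are at most $4(1-m_t/\mu^*)$ and $C_q(1-m_t/\mu^*)$.

In a poor round, Theorem 3.2 bounds the first summand by $C\ell$. It bounds the second by $(Ck\log^2T)^q$ if $t\ge k^2$, and by $k^{Cq}$ otherwise. This gives the claimed bounds with additional terms $CA/\mu^*$ and $C_qA/\mu^*$, where respectively
$$A=\frac{k\ell\log T}T\qquad\text{and}\qquad A=\frac{k^{q+1}(\log T)^{2q+1}}T.$$
If $\mu^*\ge\sqrt A$, then $A/\mu^*\le\sqrt A$. Otherwise the regret is at most $\mu^*<\sqrt A$. ∎

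## 5 Conclusion

With Gaussian noise, UCB1 spreads its exploration so evenly over time that, after the earliest rounds, each user's expected loss is at the minimax rate up to logarithms. It attains the optimal power of $T$ for every $p$-mean welfare objective without any tuning to that objective.

Our proofs need a Gaussian component in the observed rewards. Determining the per-round behavior of UCB1 on unperturbed Bernoulli rewards remains open, as does finding the sharp logarithmic factors.

# Appendix

## A Related Works

**Welfare in bandits.** The closest work is that of Sarkar, Pandey and Ray Chowdhury (2025), whose model and motivating question we take up. Like Barman et al. (2023), they treat small $\mu^*$ separately using the trivial bound of $\mu^*$ on the regret, and Section 4.3 borrows this step. Ghosh (2026) studies a different, trajectory-wise form of Nash regret.

**Last-iterate guarantees.** Liu et al. (2024) ask for a bound on $\Delta_{I_t}$ that holds for all $t$ simultaneously with high probability. They show that elimination algorithms achieve it and that UCB with a $\log t$ bonus does not. Boone (2023) shows that UCB makes arbitrarily long bursts of suboptimal pulls along its trajectory. Theorem 3.1 is consistent with both: the bursts occur, but no fixed round is likely to lie in one. Bubeck et al. (2009) bound the simple regret of recommendations computed from a run of UCB, rather than that of the arm it pulls.

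**Dynamics of UCB.** Kalvit and Zeevi (2021), Fan and Glynn (2022), and Han et al. (2024) describe the cumulative pull counts precisely. Their error terms are much larger than the one-round probabilities needed here.

**Tools.** Running minima of indices go back to Weber's (1992) prevailing charge. Busy periods and last-exit decompositions are classical in queueing and fluctuation theory. Lemma C.3 follows the "one big jump" approach to local estimates, as in Doney (1997). We also use the identity of Kac (1954): a random walk with $W_0=0$ and i.i.d. integrable steps satisfies
$$\mathbb E\Big(W_u-\max_{0\le v<u}W_v\Big)^+=\frac{\mathbb E\,W_u^+}u.\tag{12}$$

## B Missing Proofs

### B.1 Proof of Lemma 4.1

The event $\mathcal E_t$ holds if, for all $i$ and all $n\le t$,
$$-\gamma a_t\sqrt n\le S_i(n)\le4\sqrt{nL}\qquad\text{and}\qquad F_i(\xi_{i,n})\ge t^{-5}.$$
The last two inequalities fail with total probability at most $2kt^{-4}$. For the first, split the range of $n$ into $O(L)$ blocks $[\beta^l,\beta^{l+1})$. By the maximal inequality, each arm fails on each block with probability at most $t^{-\alpha\gamma^2/(2\beta)}$. Choose $\beta>1$ so that $\alpha\gamma^2/(2\beta)>b$.

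(a) Let $\gamma'=(1/2-\gamma)/2$. For $s\ge\kappa t/2$ and large $t$, condition (E1) gives $\delta_i\ge(\frac12+\gamma')a_t/\sqrt{N_i(s)}$. The drift is at least $\delta_i-a_t/(2\sqrt n)$, so we may take $c_0=1-1/(1+2\gamma')$.

(b) In some round of $[\kappa t/2,\kappa t)$, the pulled arm has count at least $ct/k$. By (E2), the level in that round is at most $\mu^*+C\epsilon$. The inequality in (a) then gives $\sqrt{L/N_i}\le C(\Delta_i+\epsilon)$ for all $i$, and counts never decrease. The bound on the rise follows from $N_i\ge1$ and $a_{r+1}-a_r\le C/(t\sqrt L)$. ∎

### B.2 Proof of Lemma 4.2

Fix the arms pulled before round $r$. The levels $V_v$ for $k<v<r$ are then an affine bijective image of the noises $\xi_{i,n}$ with $n<N_i(r)$.

The event that these arms are pulled is the intersection of the inequalities $U_i(N_i(v),v)\le V_v$. Each inequality either involves only those noises, or gives an upper bound in terms of them on a single latest noise $\xi_{i,N_i(r)}$. Given $\mathcal G_{r-1}$, the latest noises are therefore independent, and each is truncated from above, possibly at $+\infty$.

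So the $k$ indices in round $r$ are conditionally independent. For the $i$th index, the ratio of density to distribution function is $\pi_i$. Part (b) is the formula for the maximum of independent variables. Part (a) follows by conditioning further on the maximum and on the arm that attains it.

For (c), note that $\theta_{I_r}(V_r,r)=\bar\theta_{I_r}(r)$, and apply (E3) and Lemma C.1(a).

For (d), let $n=N_i(r)\le r'$. Since $V_{r'}=U_i(n-1,r')$, condition (E2) gives
$$\theta_i(\lambda,r)\le n(\lambda-V_{r'})+V_{r'}-\mu_i\le r'(a_{r'+1}-a_{r'})+C_0\sqrt{L/(n-1)}\le C.$$
Now apply Lemma C.1(b). ∎

### B.3 Proof of Lemma 4.3

Put $n_i=N_i(s)$ and define
$$Y_i(v)=(n_i+v)\big(U_i(n_i+v,s+u)-\lambda\big),\qquad\nu_i=\min\{v\ge0:Y_i(v)\le0\}.$$
As $\lambda\ge V_s$,
$$Y_i(0)\le\eta_i:=\sqrt{n_i}\,(a_{s+u}-a_s)\le\frac{Cu\sqrt{n_i}}{t\sqrt L}.$$
Set $W_i=0$ if $\nu_i=0$. Otherwise set $W_i=1+(Y_i(\nu_i-1)+\xi_{i,n_i+\nu_i})^-$.

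An arm $i\ne I_s$ is pulled only while $Y_i>0$, so it receives some number $v\le\nu_i$ of pulls in $[s,s+u)$. Its drifts are at least $c_0\min(\delta_i,1)$. We telescope $Y_i$, treating the last pull separately when $v=\nu_i$, to get
$$\sum_{l=1}^v\big(\xi_{i,n_i+l}-c_0\min(\delta_i,1)\big)\ge-\eta_i-W_i.$$
For arm $I_s$, all pulls but the last contribute at least $-\eta_{I_s}$ in total, by the same argument. The last contributes at least $-C\sqrt L$ outside probability $t^{-7}$.

It remains to bound the $W_i$ for $i\ne I_s$. They are conditionally independent by Lemma 4.2(a). The event $\nu_i>0$ requires $\xi_{i,n_i}>\bar\theta_i(s)-\eta_i$. The conditional density of this noise is at most $C\sqrt L$, by (E3), Lemma C.1(a), and the monotonicity of $z\sqrt{\log(e/z)}$ on $(0,1]$. So $\Pr(\nu_i>0\mid\mathcal G_s)\le C\sqrt L\,\eta_i$.

From a height $h>0$, with drift $d\ge0$, the next step crosses zero with probability $F_i(d-h)$. For $z\ge0$, Lemma C.1(b) gives
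$$F_i(-h-z)\le e^{-cz}F_i(-h)\le e^{-cz}F_i(d-h).$$
Summing over the crossing step shows that $\Pr(W_i>1+z\mid\nu_i>0,\mathcal G_s)\le e^{-cz}$. Hence, for a small constant $c'$,
$$\mathbb E\big[e^{c'\omega_iW_i}\mid\mathcal G_s\big]\le1+C\omega_i\sqrt L\,\eta_i.$$
By Markov's inequality, $\sum_{i\ne I_s}\omega_iW_i\le CL+C\sqrt L\sum_i\omega_i\eta_i$ outside probability $t^{-7}$. Adding the weighted contributions of the arms proves the lemma. ∎

### B.4 Proof of Lemma 4.4

Apply Lemma 4.3 to each length $v\le u$, with $\lambda=V_s$ and all $\omega_i=1$. Its last term is at most $Cv\sqrt{k/t}\le c_0xv/2$ in absolute value, which gives (3).

By (3), the noise martingale stays above $-CL$ for $u$ steps. Lemma C.2(b) then gives the first probability bound. If $u\ge C_1L/x^2$, then (3) makes the full sum at least $cxu/2$, and Azuma's inequality gives the second. ∎

### B.5 Proof of Lemma 4.5

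Here $t>k$ is arbitrary. Let arm 1 be optimal. With probability at least $1-2t^{-6}$, we have $|S_i(n)|\le4\sqrt{nL}$ for all $i$ and all $n\le t$. On that event $\Delta_{I_t}\le(C_0+4)\sqrt L$. We may therefore assume $\mu^*\le2(C_0+4)\sqrt L$.

Consider an auxiliary run in which arm 1 is barred after round $k$. Its levels $V'_r$ do not depend on the noises of arm 1. Take $\eta=t^{-C}$ with $C$ large. With probability at least $1/2$, both of the following hold:

- The other arms satisfy the above bounds on $S_i(n)$.
- Any two numbers $U_i(n,r)-a_r$, with $i\ne1$ and $n,r\le t$, differ by more than $\eta$ if they belong to different pairs $(i,n)$.

For the second property, note that there are at most $t^6$ differences, each with density at most $Ct$. Condition on noises of the other arms that satisfy both properties.

Let $s$ minimize $V'_r-a_r$ over $k<r\le t$. Put $u=t-s$ and $\lambda_r=V'_s+a_r-a_s$. In a round $r>s$, any arm not pulled in $[s,r)$ has index at most $\lambda_r<V'_r$. So the auxiliary run pulls a single arm throughout $[s,t]$. It follows that for $s\le r\le t$,
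$$\lambda_r\le V'_t\le\mu_1+x,\qquad\text{where }x=C_0\sqrt{L/(u+1)}.$$

Now require that $\mu_1+\xi_{1,1}\in(V'_s-a_s,\,V'_s-a_s+\eta)$, and that arm 1 then climbs at slope $x$ for $u$ steps. We have $|V'_s-a_s-\mu_1|\le C\sqrt L$ and $x^2u\le CL$. By Lemmas C.1(b) and C.2(a), this event has probability at least $t^{-C}$.

On it, the true run agrees with the auxiliary run before round $s$ and pulls arm 1 in round $s$. Since $U_1(1,r)>\lambda_r$, inequality (1) gives $U_1(1+v,s+v)>\lambda_{s+v}$ for all $v\le u$. Thus arm 1 is pulled through round $t$. ∎

### B.6 Proof of Proposition 3.1

(a) Let $t=\lfloor T/k^q\rfloor\ge k^3$, and take the means $(\epsilon,0,\dots,0)$ with $\epsilon=\sqrt{k\log t/t}$. On $\mathcal E_t$, Lemma 4.1(a) gives $V_r\ge\sqrt2\,\epsilon$ for $r\in[t/2,t]$. By (E2), arm 1 is pulled at most $Ct/k$ times in these rounds.

With $b=3/4$, we also have $\Pr(\mathcal E_t^c)\le C/k$. So $m_r/\mu^*$ averages at most $C/k$ over these rounds. Jensen's inequality gives
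$$\frac1T\sum_{r\le T}\Big(\frac{\mu^*}{m_r}\Big)^q\ge1+\frac t{2T}\big((k/C)^q-1\big)\ge1+c_q.$$
Hence $\mathrm R_T^{-q}\ge c_q\epsilon$, as required.

(b) Put $a=\sqrt{\alpha\log T}$. With probability at least $1-6T^{-\alpha/800}$, the noises $\xi_{1,1},\xi_{1,2},\xi_{2,1}$ all have absolute value at most $a/20$. On that event, round 3 pulls arm 1. In round 4 its index is at most $(1/7+1/20+1/\sqrt2)a<0.95a$, so arm 2 is pulled. The welfare is therefore at most
$$T^{1/q}m_4\le6\mu^*T^{1/q-\alpha/800}=o(\mu^*).\qquad∎$$

## C Auxiliary Lemmas

In this section $\xi=\tau Z+\zeta$ satisfies Assumption 2.1 with $\sigma=1$, so $\tau_0\le\tau\le1$. It has density $f$ and distribution function $F$. We write $S(v)$ for the partial sums of independent copies, and $\phi,\Phi$ for the standard normal density and distribution function.

**Lemma C.1 (Noise).**

*(a) $f(\theta)\le CF(\theta)\sqrt{\log(e/F(\theta))}$ for all $\theta$.*

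*(b) $f(\theta)\ge ce^{-C\theta^2}$ for all $\theta$, and $f(\theta)\ge cF(\theta)$ for $\theta\le0$. Consequently, $f/F$ is bounded below by a positive constant on $(-\infty,C]$, and $F(\theta-z)\le e^{-cz}F(\theta)$ for $\theta\le0\le z$.*

*Proof.* (a) Conditioning on $\zeta$ gives $\tau f(\theta)=\mathbb E[-Z;\xi\le\theta]$. For any event $A$ of positive probability, Jensen's inequality gives $\exp(z\,\mathbb E[-Z\mid A])\le e^{z^2/2}/\Pr(A)$. Optimizing over $z$ yields $\mathbb E[-Z\mid A]\le\sqrt{2\log(1/\Pr(A))}$.

(b) Jensen's inequality gives $\tau f(\theta)=\mathbb E\,\phi((\theta-\zeta)/\tau)\ge ce^{-\theta^2/(2\tau^2)}$. Also, $\Phi(z)\le C\phi(z)$ for $z\le0$. So for $\theta\le0$,
$$F(\theta)\le\Pr(\zeta\le\theta)+\mathbb E\big[\Phi((\theta-\zeta)/\tau);\,\zeta>\theta\big]\le e^{-\theta^2/(2\tau^2)}+Cf(\theta)\le Cf(\theta).$$
Integrating $(\log F)'\ge c$ gives the last claim. ∎

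A *passage time with drifts in $[0,y]$* is a variable of the form
$$\nu=\min\Big\{v\ge0:\ h+S(v)-\sum_{l=1}^vd_l\le0\Big\},$$
where $h\in\mathbb R$ and $d_l\in[0,y]$ are deterministic.

**Lemma C.2 (Random walks).** *Let $u\ge1$.*

*(a) For $x\ge0$, $\Pr(S(v)>xv\text{ for }1\le v\le u)\ge ce^{-Cx^2u}/\sqrt{u\log(2u)}$.*

*(b) Suppose that $X_0=0$ and that each increment of $X$, given the past, has one of the noise laws. Then $\Pr(\min_{v\le u}X_v\ge-h)\le C(1+h)/\sqrt u$ for $h\ge0$.*

*(c) A passage time with drifts in $[0,y]$ satisfies $\Pr(\nu=u)\le C(1/u+y/\sqrt u)$.*

*Proof.* (a) Let $W_v=S(v)-xv$ and $J=(W_u-\max_{v<u}W_v)^+$. By time reversal, the probability in question equals $\Pr(J>0)$. By (12) and Jensen's inequality,
$$\mathbb EJ\ge\frac1u\,\mathbb E(\tau\sqrt u\,Z-xu)^+\ge\frac{ce^{-Cx^2u}}{\sqrt u}.$$
Since $J$ is at most the positive part of the last noise, $\mathbb EJ\le z\Pr(J>0)+Ce^{-z^2/2}$ for every $z>0$. Take $z=C'\sqrt{\log(2u)+x^2u}$ with $C'$ large.

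(b) We may assume that $u$ is large. Let $z=u^{-1/2}$, and let $\nu$ be the first time that $X<-h$. The process $\exp(-zX_v-\tau_0^2z^2v/2)$ is a submartingale. By Lemma C.1(b), the overshoot below $-h$ has an exponential tail, given the past and the crossing. Optional stopping therefore gives
$$1-zh\le e^{-zh}\le(1+Cz)\Pr(\nu\le u)+e^{-\tau_0^2/2}\Pr(\nu>u).$$
Rearranging proves the claim.

(c) We may assume $u\ge2$. The position of the unstopped walk after $\lfloor u/2\rfloor$ steps has density at most $C/\sqrt u$. Condition on the remaining $n=\lceil u/2\rceil$ increments, and let $W_v$ be the total decrease over the first $v$ of them.

The event $\nu=u$ confines that position to $(\max_{v<n}W_v,\,W_n]$. The length of this interval is non-decreasing in each drift. Raising all drifts to $y$ and applying (12) bounds its expectation by $\mathbb E(ny-S(n))^+/n\le y+n^{-1/2}$. ∎

**Lemma C.3 (A sum of passage times rarely hits a given value).** *Let $t$ be large, $L=\log t$, $L^3<w\le t$ and $y=L^{3/4}/\sqrt w$. Let $\nu_1,\dots,\nu_k$ be independent non-negative integer variables. Suppose that for each $i$ in a set $H$, the variable $\nu_i$ is a passage time with drifts in $[0,y]$. Then*
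$$\Pr\Big(\sum_i\nu_i=w,\ \sum_{i\in H}\nu_i\ge w/2\Big)\le\frac{CL^3}w.$$

*Proof.* Let $n=2\lfloor w/(2KL^{3/2})\rfloor$ for a large constant $K$, so that $y^2n\le1$. We first show that, on the event in question, some $\nu_i$ with $i\in H$ exceeds $n$, except with probability $1/t$.

Fix $i\in H$. Let $g_l$ be the probability that its walk is positive through step $l$ and is at a running minimum at step $l$. Decomposing at the minimum gives
$$\Pr(\nu_i>v)=\sum_{l=0}^vg_l\,p_{l,v},$$
where $p_{l,v}$ is the probability that the walk stays above its step-$l$ value through step $v$. Lemma C.2 gives $p_{l,v}\le C/\sqrt{v-l+1}$ and $p_{l,n}\ge c/\sqrt{nL}$. Hence
$$\mathbb E\min(\nu_i,n)\le C\sqrt n\sum_{l\le n}g_l\le Cn\sqrt L\,\Pr(\nu_i>n).$$
With $z=c'/(n\sqrt L)$ and $c'$ small, it follows that
$$\mathbb E[e^{z\nu_i};\,\nu_i\le n]\le1-\Pr(\nu_i>n)+2z\,\mathbb E\min(\nu_i,n)\le1.$$
By independence, for large $K$,
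$$\Pr\Big(\sum_{i\in H}\nu_i\ge w/2,\ \max_{i\in H}\nu_i\le n\Big)\le e^{-zw/2}\le1/t.$$

Now reveal the first $n/2$ steps of each walk in $H$, and let $J=\{i\in H:\nu_i>n/2\}$. On the remaining event, $|J|\le2w/n$, and some $i\in J$ satisfies $\nu_i=w-\sum_{j\ne i}\nu_j>n$.

Given the revealed steps and the other $\nu_j$, this prescribes a value greater than $n/2$ for the rest of that passage time. By Lemma C.2(c), it has probability at most $C/n$. A union bound over $J$ gives $Cw/n^2\le CL^3/w$. ∎
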